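# Bayesian Changepoint Filtering in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of a data stream must be remembered for Bayesian inference on a $d$-dimensional parameter that changes at unknown times. The exact filter keeps one hypothesis for each of the $T$ observations. For Gaussian, Poisson and categorical models, we give a deterministic algorithm that reproduces its posterior, predictions and evidence to relative error $1/T$ on every bounded data sequence. Its memory and time per observation are $\mathrm{poly}(d,\log T)\exp(O(\sqrt{\log T\log d}))$, so the total time is almost linear whenever $d=T^{o(1)}$. We prove that this memory rate is optimal. For Gaussian means with $\log T\le d\le T^{1/200}$, any streaming algorithm that estimates the evidence even within a factor $\exp(T^{1/4})$ needs $\exp(\Omega(\sqrt{\log T\log d}))$ bits. By contrast, $\mathrm{poly}(d,\log T)$ memory suffices to match the regret guarantee of the exact filter.

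## 1 Introduction

This paper concerns online inference for a sequence whose generating parameter is occasionally redrawn from a prior. The model is a standard tool in time-series segmentation, adaptive compression and learning in non-stationary environments. Its posterior obeys an exact recursion (Fearnhead and Liu, 2007; Adams and MacKay, 2007), which carries one hypothesis for every possible start of the current segment. Memory therefore grows linearly with the length of the stream, and total time quadratically.

In practice hypotheses are discarded, resampled or merged. Such steps are hard to justify, because later data can single out a hypothesis that now looks redundant, and errors accumulate over rounds. High dimension adds a second obstacle. A grid or a high-order expansion of the posterior has size exponential in $d$, and is no cheaper than the exact filter once $d$ is of order $\log T$. This is already the case for a modest sensor array or a Markov model over bytes. We ask whether the filter can still be compressed in this regime, and by how much.

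For Gaussian means, the memory required turns out to be
$$\exp\big(\Theta(\sqrt{\log T\,\log d})\big).$$
When $\log T\le d= T^{o(1)}$, this is smaller than every power of $T$ but larger than every polynomial in $d$ and $\log T$.

Our algorithm places the candidate start times in a histogram, according to how much information has been gathered since each of them. A hypothesis keeps appreciable weight only if no split of its segment explains the data much better. This forces the surviving hypotheses in a bin to have nearly equal posteriors, whatever the data. Each bin can then be replaced by a few of its members with the same moments of order below $p$. Up to polynomial factors in $d$ and $\log T$, we need $T^{2/p}$ bins with $d^{p}$ members each, and balancing these gives the rate.

The lower bound uses the same trade-off. We hide $\binom{d-2}{p}$ bits around a changepoint whose location is ambiguous. Each bit affects the evidence through a different moment of order $p$, and repeating the construction makes these small effects add up.

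Section 2 discusses earlier work, and Section 3 describes the model and algorithm. Sections 4 and 5 give the upper and lower bounds. The supporting lemmas are proved in the appendices.

### 1.1 Principal Contributions

We provide: (i) a deterministic changepoint filter with a relative-error guarantee on individual sequences, whose cost per observation is $T^{o(1)}$ in every dimension $d=T^{o(1)}$; (ii) an unconditional memory lower bound, valid for randomised algorithms, which matches it up to the constant in the exponent; (iii) a variant of cost $\mathrm{poly}(d,\log T)$ that retains the exact filter's regret guarantee, and so separates the cost of that guarantee from the cost of computing the evidence.

## 2 Related Work

The model is a product partition model (Barry and Hartigan, 1992), for which Fearnhead (2006) gives exact offline inference in quadratic time. Online approximations truncate the run-length distribution (Adams and MacKay, 2007), resample it (Fearnhead and Liu, 2007), or retain a bounded number of components (Lai and Xing, 2011). Closest to our algorithm is the heuristic of Wilson et al. (2010), who merge hypotheses that are close on a logarithmic grid of run lengths. These methods do not come with a relative-error guarantee for all sequences. We know of no published guarantee of this kind at sublinear cost in growing dimension, and of no corresponding memory lower bound.

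In universal coding, Willems (1996) and Shamir and Merhav (1999) use the full mixture to obtain optimal redundancy in quadratic time. The reduced mixtures of Hazan and Seshadhri (2009) and György et al. (2012) either keep $O(\log T)$ hypotheses and lose a factor $\log T$ in regret, or keep polynomially many. They control regret only, and do not approximate the posterior. Fast likelihood-ratio tests for a single change, such as that of Ward et al. (2023), compute a different statistic.

Several of our tools are borrowed. Reducing a measure cell by cell while preserving its moments is the recombination method of Litterer and Lyons (2012). Local polynomial expansion of exponential kernels goes back to Greengard and Strain (1991), and is studied in high dimension by Aggarwal and Alman (2022). Our merging schedule is that of Bentley and Saxe (1980). Lemma 2 is a Bayesian counterpart of the pruning inequality of Killick et al. (2012).

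## 3 Model and solution

### 3.1 Filter and evidence

There are $T\ge2$ rounds. The parameter $\theta_1\in\Theta$ is drawn from a prior $\pi$. Before each later round it is redrawn from $\pi$ with probability $h\in(0,1)$, and is otherwise unchanged. The observation $x_t$ has density $p_t(\cdot\mid\theta_t)$, which may depend on covariates and earlier observations. The model only defines the quantities to be computed; the data need not follow it. Logarithms are natural unless marked otherwise.

For an interval $I$ of rounds, write
$$L_I(\theta)=\prod_{t\in I}p_t(x_t\mid\theta),\qquad m(I)=\int L_I\,d\pi,\qquad q_I=L_I/m(I).$$
All three equal $1$ when $I$ is empty, and $L_t$ stands for $L_{\{t\}}$. The exact filter is
$$F_0=1,\qquad Z_t=\int L_tF_{t-1}\,d\pi,\qquad F_t=(1-h)L_tF_{t-1}+hZ_t. \tag{1}$$
Here $Z_t$ is the *evidence*, the marginal density of $x_1,\dots,x_t$. The posterior of $\theta_t$ has density $L_tF_{t-1}/Z_t$ with respect to $\pi$. The predictive density for round $t$ is $\int p_t(x\mid\theta)F_{t-1}\,d\pi\big/\int F_{t-1}\,d\pi$.

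An algorithm is *$\delta$-accurate* if in every round it gives the evidence, the posterior density at every $\theta$, and the predictive density at every $x$, each within a factor $e^{\pm\delta}$.

### 3.2 Segment models

Let $L_I^*=\sup_\theta L_I(\theta)$, and let $E_I(\theta)=\log(L_I^*/L_I(\theta))$ be the excess loss of $\theta$ on $I$. We need two properties, for a known $\Lambda\ge1$.

**Assumption 1.** We have $\log L_t(\theta)=\langle s_t,\phi(\theta)\rangle$ with $s_t\in\mathbb R^D$, and $L_I^*\le e^{\Lambda}m(I)$ for every interval $I$.

**Assumption 2.** There is a function $\Psi(I)\in[0,\Lambda]$ of $|I|$ and $s_I=\sum_{t\in I}s_t$ with the following property. Let $A$ and $B$ be nonempty intervals with $A$ immediately before $B$. Let $R\ge1$ and $0<\rho\le1/(256R)$, and suppose that $\Psi(A\cup B)-\Psi(B)\le\rho$. Then
$$E_B(\theta),\ E_B(\theta'),\ E_A(\theta')\le R\quad\Longrightarrow\quad|E_A(\theta)-E_A(\theta')|\le40R\sqrt\rho .$$

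Thus $\Lambda$ bounds the regret of Bayesian prediction within a segment, and $\Psi$ measures the information in a segment. Appendix C proves the following.

**Proposition 1.** *Both assumptions hold in the following models, where $\beta\ge1$.*

*(a) Linear regression: $x_t\sim N(X_t\theta,\mathrm{Id})$ and $\pi=N(0,\mathrm{Id}_d)$, with $\|x_t\|,\|X_t\|_{\rm op}\le\beta$ and $\sum X_t^\top X_t\succeq\mathrm{Id}$ over every $n_0$ consecutive rounds. Here $D=O(d^2)$ and $\Lambda=n_0\beta^2+d\log(1+T\beta^2)$. Gaussian means are the case $X_t=\mathrm{Id}$, with $n_0=1$ and $D=d+2$.*

*(b) Poisson counts in $d$ cells, with independent Gamma priors of fixed parameters. Any subset of cells may be observed in each round, and each count is at most $\beta$. Here $D=2d+1$ and $\Lambda=O(d(\beta+\log T))$.*

*(c) Categorical observations given a context, with independent Dirichlet$(\frac12,\dots,\frac12)$ priors and $d$ context–letter pairs. This includes Markov sources. Here $D=d$ and $\Lambda=O(d\log T)$.*

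In each case $m$ and $\Psi$ have closed forms.

### 3.3 The binned filter

A *particle* consists of a start time $i$, a weight $w_i>0$ and the statistic $s_{[i,t]}$. After round $t$ the particles represent
$$\hat F_t=\sum_i w_i\,q_{[i,t]}.$$
Outputs are computed as in Section 3.1, with $\hat F$ in place of $F$.

Put $\ell=\lfloor\log_2T\rfloor+1$. Given $\delta\in(0,1]$ and a resolution $\eta\in(0,1/\ell]$, set
$$\varepsilon=\frac{\delta}{12T},\qquad \tau=\frac{\varepsilon\eta h e^{-\Lambda}}{6T},\qquad R=(\ell+4)\log\frac1\tau,\qquad\rho=\Big(\frac{\eta}{320R}\Big)^2 .$$

---

**Algorithm 1: Binned filter**

**Inputs:** Accuracy $\delta$, resolution $\eta$, integer order $p\ge1$.

**Initialisation:** One particle, with start time $1$ and weight $1$.

**Iterative phase:** For $t=1,\dots,T$:

1. *Update.* Multiply each $w_i$ by $m([i,t])/m([i,t-1])$, and report $Y_t=\sum_iw_i$ as the evidence. Multiply all weights by $1-h$. Add particle $t+1$ with weight $hY_t$.
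2. *Prune.* Delete every particle with $w_i<\tau Y_t$.
3. *Merge.* Let $2^k$ be the largest power of two dividing $t$. Sort the particles with $t-2^k<i\le t$ into bins by the value of $\lfloor\Psi([i,t])/\rho\rfloor$. Reduce each bin as in Section 3.4.
4. *Store.* Repeat Step 2, and round each $\log w_i$ down to a multiple of $\varepsilon$.

---

Step 1 applies recursion (1) exactly to $\hat F_{t-1}$. We set $Y_0=1$.

### 3.4 Merging by moment matching

Associate with particle $i$ the vector $z_i=(s_{[i,t]},-\log m([i,t]))\in\mathbb R^{D+1}$. For each fixed $\theta$, the number $\log q_{[i,t]}(\theta)$ is a linear function of $z_i$. The number of monomials of degree less than $p$ in $D+1$ variables is
$$Q=\binom{D+p}{p-1}\le(D+2)^{p-1}.$$

While a bin has more than $Q$ particles, take $Q+1$ of them and find a nonzero vector $(c_i)$ with $\sum_ic_iP(z_i)=0$ for all these monomials $P$. Since $\sum_ic_i=0$, some $c_i$ is positive. Subtract from the weights the largest multiple of $c$ that keeps them nonnegative, and delete the particles whose weight becomes zero.

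At most $Q$ particles remain. The sum $\sum_iw_iP(z_i)$ is preserved for every polynomial $P$ of degree less than $p$, and in particular so is the weight of the bin. Hence Steps 2–4 never increase the total weight, and $\int\hat F_t\,d\pi\le Y_t$.

## 4 Accuracy Bound

The order $p$ trades the number of bins against the number of particles in each.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and put $\Gamma=\Lambda+\log(T/(\delta h))$.*

*(a) For any $p$, Algorithm 1 with $\eta=\min\{1/\ell,\varepsilon^{1/p}\}$ is $\delta$-accurate and holds $M=O(\Gamma^8(T/\delta)^{2/p}Q)$ particles. For a suitable $p$,*
$$M=O\Big(\Gamma^8\exp\sqrt{8\log(T/\delta)\log(D+2)}\Big).$$

*(b) With $p=1$ and $\eta=\delta/\ell$, it holds $M=O(\Gamma^8/\delta^2)$ particles. Its predictive densities $\hat P_u$ satisfy, on every interval $[j,t]$,*
$$\sum_{u=j}^t\log\frac1{\hat P_u(x_u)}\le\log\frac1{m([j,t])}+\log\frac{1}{h(1-h)^{t-j}}+2\delta .$$

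*In both cases each round takes $O(M(Q^3+D))$ arithmetic operations and $O(M)$ evaluations of $m$, $\Psi$ and elementary functions.*

Suppose $\delta$ and $h$ are inverse polynomial in $T$ and $D,\Lambda=T^{o(1)}$. Then part (a) gives cost $T^{o(1)}$ per round. The run-length distribution can also be recovered. The posterior probability that the current segment began at $i\ge2$ is $h(1-h)^{t-i}Z_{i-1}m([i,t])/Z_t$. If the reports $Y_t$ and the prefix sums of the $s_t$ are recorded, each such probability is therefore available to small relative error.

The inequality in part (b), without the term $2\delta$, is the usual regret guarantee of the exact filter.

*Proof of Theorem 1.* In round $t$, abbreviate $q_{[i,t]}$ to $q_i$. Call the round *flat* if, for every bin formed in Step 3 and every $\theta$, one of the following holds, where $j$ is the latest start time in the bin:

- **(N)** $q_i(\theta)<\tau$ for all $i$ in the bin;
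- **(C)** $|\log(q_i(\theta)/q_j(\theta))|\le\eta/2$ for all $i$ in the bin.

Appendix A proves three lemmas, which hold for every $p$ and every $\eta\le1/\ell$.

**Lemma 1.** *If rounds $1,\dots,t-1$ are flat, then for all $1\le j\le t$,*
$$Y_t\ge e^{-\eta\ell-\delta}\,h(1-h)^{t-j}\,m([j,t])\,Y_{j-1}. \tag{2}$$

**Lemma 2.** *If (2) holds in round $t$, then every particle $i$ that survives Step 2 of that round satisfies, for all $i<j\le t$,*
$$m([i,t])\ge e^{-2}h\,\tau^{\ell+1}\,m([i,j-1])\,m([j,t]). \tag{3}$$

**Lemma 3.** *If (3) holds in round $t$, then round $t$ is flat.*

By induction, every round is flat and (2) always holds.

*Regret.* We have $\hat P_u(x_u)=Y_u/\int\hat F_{u-1}\,d\pi\ge Y_u/Y_{u-1}$. Multiplying over $u\in[j,t]$ and using (2) with $\eta\ell=\delta$ gives the inequality in (b).

*Accuracy.* Now take $\eta$ as in (a), so that $\eta^p\le\varepsilon$. Fix $\theta$, and let $f$ be the value at $\theta$ of the represented function just after Step 1. The new particle ensures that $f\ge hY_t$.

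At most $T$ particles are pruned in the round. Since $q_i\le e^\Lambda$, each contributes less than $\tau e^\Lambda Y_t$ at $\theta$. A bin of weight $W$ that satisfies (N) contributes between $0$ and $\tau W$, both before and after its reduction. Together these changes amount to at most
$$(T+1)\tau e^\Lambda Y_t\le\varepsilon hY_t\le\varepsilon f .$$

In a bin of weight $W$ that satisfies (C), write $q_i(\theta)=q_j(\theta)e^{u_i}$. Then $u_i$ is an affine function of $z_i$, and $|u_i|\le\eta/2\le1/2$. The reduction preserves the weighted sum of the degree $p-1$ Taylor polynomials of $e^{u_i}$. The bin's contribution therefore changes by at most
$$2Wq_j(\theta)\,e^{1/2}(\eta/2)^p\le e\,\eta^p\sum_{i\in\text{bin}}w_iq_i(\theta).$$
Summed over bins, this is at most $e\varepsilon f$.

Including the rounding, Steps 2–4 thus multiply $f$ by a factor between $(1-4\varepsilon)e^{-\varepsilon}$ and $1+4\varepsilon$, which lies within $e^{\pm6\varepsilon}$. Recursion (1) is linear and preserves pointwise inequalities. Hence $\hat F_t/F_t$ lies within $e^{\pm6\varepsilon t}$, and so within $e^{\pm\delta/2}$, at every $\theta$. Each output is a positive linear functional of $\hat F_{t-1}$ or a ratio of two such functionals, so the algorithm is $\delta$-accurate.

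*Size.* The binary expansion of $t$ splits $[1,t]$ into at most $\ell$ blocks $(t'-2^k,t']$, where $2^k$ is the largest power of two dividing $t'$. Each block was merged in round $t'$ and has gained no particles since. The number of stored particles is therefore at most
$$1+\ell(\Lambda/\rho+1)Q=O(\ell\Lambda R^2\eta^{-2}Q).$$
For both choices of $\eta$ we have $\ell=O(\Gamma)$ and $R=O(\Gamma^2)$. Moreover $\eta^{-2}\le\ell^2\varepsilon^{-2/p}$ in (a), while $\eta^{-2}=\ell^2/\delta^2$ and $Q=1$ in (b). This gives the first bound in (a) and the bound in (b). The second bound in (a) follows on taking
$$p=\Big\lceil\sqrt{2\log(T/\delta)/\log(D+2)}\Big\rceil .$$
Finally, each round involves $O(M)$ eliminations, each costing $O(Q^3)$ operations. ∎

## 5 Memory Lower Bound

We now fix the simplest model: $x_t\sim N(\theta_t,\mathrm{Id}_d)$, $\pi=N(0,\mathrm{Id}_d)$ and $h=1/T$. Call a sequence *admissible* if $\|x_t\|^2\le25d\log T$ for all $t$, and all its coordinates are rationals with a common denominator at most $T$.

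The *memory* of an algorithm is the number of bits it carries from one round to the next. It may know $t$, compute without restriction, and read a fixed random string free of charge. It has *tolerance* $\Delta$ if, for every admissible sequence and every $t\le T$, its report in round $t$ is within $\Delta$ of $\log Z_t$ with probability at least $2/3$.

**Theorem 2.** *Let $T$ exceed an absolute constant, and let $d\ge4$ and $1\le p\le d-3$. Put*
$$N=\binom{d-2}{p},\qquad H=2(N+1)^2\lceil d\log T\rceil .$$
*If $H^p\le T^{1/40}$, then every algorithm with tolerance $T^{1/4}$ has at least $N$ bits of memory.*

**Corollary 1.** *For large $T$, $\log T\le d\le T^{1/200}$ and any tolerance between $1/T$ and $T^{1/4}$, the least possible memory is $\exp(\Theta(\sqrt{\log T\log d}))$ bits. This holds for both deterministic and randomised algorithms.*

Theorem 2 also applies in lower dimensions. For $d\le c\sqrt{\log T}$ with $c$ a small constant, we may take $p=\lfloor(d-2)/2\rfloor$ and obtain a bound of $2^{\Omega(d)}$. Memory therefore does grow exponentially with the dimension at first, and Theorem 1 shows that this growth does not continue.

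*Proof of Theorem 2.* We describe a *block* of $2H$ observations, determined by a message $b\in\{\pm1\}^N$ and a probe $v\in\{\pm1\}^{d-2}$. List the $p$-element subsets of $\{1,\dots,d-2\}$ as $S_1,\dots,S_N$. Let $u_k\in\mathbb R^{d-2}$ have entry $b_k/H$ at $\min S_k$, entries $1/H$ on the rest of $S_k$, and zeros elsewhere. Put $a=1/(N+1)$ and $n=H-N$.

- Coordinate $d-1$ is $-a$ in the first $n$ rounds, $0$ in the middle $2N$ rounds, and $a$ in the last $n$ rounds.
- The first $d-2$ coordinates are $-u_1,u_1,\dots,-u_N,u_N$ in the middle rounds, $v/H$ in the next round, and zero otherwise.
- Coordinate $d$ is zero.

The input consists of $K=\lfloor T/(2H+1)\rfloor$ blocks, with messages $b^r$ and probes $v^r$. Each block is followed by one *spike*, the observation $(0,\dots,0,\kappa)$ with $\kappa=\lceil\sqrt{24d\log T}\rceil$. Any remaining rounds are filled with zeros. Such inputs are admissible, and we examine round $t_*=K(2H+1)$.

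The norms $\|x_t\|$ do not depend on the messages or probes. We may therefore divide each $L_t$ by the $N(0,\mathrm{Id})$ density of $x_t$, which changes $\log Z_{t_*}$ by a constant and gives
$$m(I)=(1+|I|)^{-d/2}\exp\frac{\|\sum_{t\in I}x_t\|^2}{2(1+|I|)}. \tag{4}$$
Let $W(b,v)$ be the evidence of a single block taken alone, in this normalisation. Appendix B shows that the spikes decouple the blocks and that the probe distinguishes messages.

**Lemma 4.** *There is a number $C_0$, independent of the messages and probes, such that*
$$0\le\log Z_{t_*}-C_0-\sum_{r=1}^K\log W(b^r,v^r)\le1 .$$

**Lemma 5.** *Let $b\ne b'$ and let $v$ be uniform. With probability at least $2^{-p}$,*
$$|\log W(b,v)-\log W(b',v)|\ge\zeta:=H^{-5p}.$$

Suppose an algorithm has at most $2^{N-1}$ memory states. Draw all messages and probes independently and uniformly. It suffices to show that, for each fixed random string, the algorithm succeeds in round $t_*$ with probability less than $2/3$.

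For a block $r$ and a state $y$ at its start, group the $2^N$ messages by the state reached at the end of the middle rounds. Pair off the messages within each group. This defines an involution $\iota_{r,y}$ with at most $2^{N-1}$ fixed points.

For a given input, let $y_r$ be the state at the start of block $r$, and let $\tilde b^r=\iota_{r,y_r}(b^r)$. For $J\subseteq\{1,\dots,K\}$, consider replacing $b^r$ by $\tilde b^r$ for all $r\in J$. By induction on $r$, this changes neither the states $y_r$ nor the report in round $t_*$. The replacement is thus an involution on inputs, and preserves their distribution. We may therefore calculate the success probability after applying it with a uniformly random $J$.

Call block $r$ *good* if $|\log W(b^r,v^r)-\log W(\tilde b^r,v^r)|\ge\zeta$. Given the earlier blocks, $\tilde b^r\ne b^r$ with probability at least $1/2$, and $v^r$ is independent of this pair. By Lemma 5, the block is good with conditional probability at least $2^{-p-1}$. The number $G$ of good blocks therefore dominates a binomial variable. By Chebyshev's inequality, with probability at least $0.9$,
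$$G\ge K2^{-p-2}\ge\frac{T}{16\cdot2^pH}\ge\frac{T^{0.95}}{16}.$$

Fix such an input. We use the Littlewood–Offord inequality of Erdős (1945): given $G$ real numbers of absolute value at least $\zeta$, the sum of a uniformly random subset lies in any fixed half-open interval of length $\zeta$ with probability at most $2^{-G}\binom{G}{\lfloor G/2\rfloor}\le G^{-1/2}$.

The report does not depend on $J$. By Lemma 4, success requires the sum of the blocks' log-evidences to lie in a fixed interval of length $2T^{1/4}+1$. Since $1/\zeta\le T^{1/8}$, this interval is covered by $4T^{3/8}$ half-open intervals of length $\zeta$. Condition on the part of $J$ outside the good blocks and apply the inequality. The overall success probability is at most
$$0.1+4T^{3/8}\cdot4T^{-0.475}=0.1+16T^{-0.1},$$
which is less than $2/3$ for large $T$. ∎

*Proof of Corollary 1.* For the lower bound take $p=\lfloor\sqrt{\log T/(200\log d)}\rfloor\ge1$. Then $H\le d^{2p+3}\le d^{5p}$, so $H^p\le T^{1/40}$. Also $p\le\sqrt d/14$, so
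$$N\ge\Big(\frac{d-2}{p}\Big)^p\ge d^{p/2}=\exp\big(\Omega(\sqrt{\log T\log d})\big).$$

For the upper bound apply Theorem 1(a) with $\delta=1/T$, $D=d+2$ and $\Lambda=O(d\log T)$. With $s_t=(x_t,\|x_t\|^2,1)$, each particle's statistic is stored exactly in $O(d\log T)$ bits. Its log-weight is a multiple of $\varepsilon$ between $\log(\tau Y_t)-\varepsilon$ and $\log Y_t$. Both limits have magnitude polynomial in $T$, so $O(\log T)$ further bits suffice. Factors polynomial in $d$ and $\log T$ are absorbed, because $\log\log T\le\log d\le\sqrt{\log T\log d}$. ∎

The same lower bound holds for an algorithm that, with probability at least $2/3$, reports all predictive densities within a factor $\exp(\pm T^{-3/4}/2)$. Adding up their rounded logarithms estimates $\log Z_t$ with only $O(\log T)$ extra bits.

## 6 Conclusion

For standard conjugate models, Bayesian changepoint filtering can be carried out to high relative accuracy in almost linear time, in any dimension $T^{o(1)}$. For Gaussian means with $\log T\le d\le T^{1/200}$, the necessary and sufficient memory is $\exp(\Theta(\sqrt{\log T\log d}))$. This rate is unchanged across a very wide range of tolerances for the evidence.

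We have not determined the constant in the exponent. The lower bound also leaves open whether less memory suffices when only the predictions are wanted, and only to constant accuracy. Finally, our analysis uses a constant hazard. Hazards that depend on the age of the segment would require the merging step to preserve further information.

## A Accuracy bound proofs

For the analysis, give each particle a *level* $k_i$. It is $0$ at birth, and is set to $k+1$ whenever the particle takes part in Step 3 with block length $2^k$. Any earlier merge of that particle occurred in a round strictly between $t-2^k$ and $t$. Such a round is not divisible by $2^k$, so the previous level was at most $k$. Levels therefore increase at every merge and never exceed $\ell$. In particular, each particle is merged at most $\ell$ times.

### Proof of Lemma 1

Define $\tilde F_u=\sum_ie^{\eta k_i}w_iq_{[i,u]}$ at the end of round $u$. The factors $e^{\eta k_i}$ lie between $1$ and $e^{\eta\ell}\le e$. Just after Step 1 of round $u$, the corresponding sum equals
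$$(1-h)L_u\tilde F_{u-1}+hY_u .$$

Suppose round $u$ is flat, and fix $\theta$. In a bin satisfying (C), the values $q_i(\theta)$ are within a factor $e^\eta$ of one another. The reduction preserves the weight of the bin, so it multiplies $\sum_i w_iq_i(\theta)$ by at least $e^{-\eta}$. The levels rise from at most $k$ to $k+1$, so the bin's contribution to $\tilde F$ does not decrease.

The pruned particles and the bins satisfying (N) lose at most $e(T+1)\tau e^\Lambda Y_u\le\varepsilon hY_u$ in total. Rounding loses at most a factor $e^{\varepsilon}$. As $(1-\varepsilon)e^{-\varepsilon}\ge e^{-3\varepsilon}$, we obtain, for every $1\le u<t$,
$$\tilde F_u\ge e^{-3\varepsilon}\big[(1-h)L_u\tilde F_{u-1}+hY_u\big].$$
In particular $\tilde F_{j-1}\ge e^{-3\varepsilon}hY_{j-1}$, which also holds for $j=1$. Applying the display for $u=j,\dots,t-1$ gives
$$\tilde F_{t-1}\ge e^{-3\varepsilon T}h(1-h)^{t-j}\,Y_{j-1}\,L_{[j,t-1]} .$$
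Now $Y_t=\int L_t\hat F_{t-1}\,d\pi\ge e^{-\eta\ell}\int L_t\tilde F_{t-1}\,d\pi$ and $3\varepsilon T\le\delta$, which proves (2). ∎

### Proof of Lemma 2

At the end of round $j-1$, particle $i$ has weight at most $Y_{j-1}$. The updates in rounds $j,\dots,t$ multiply this weight by $(1-h)^{t-j+1}m([i,t])/m([i,j-1])$. A merge in round $u$ multiplies it by at most $1/\tau$, since it is at least $\tau Y_u$ beforehand and at most $Y_u$ afterwards. Rounding cannot increase it. As the particle survives Step 2 of round $t$,
$$\tau Y_t\le\tau^{-\ell}\,Y_{j-1}\,(1-h)^{t-j+1}\frac{m([i,t])}{m([i,j-1])}.$$
Combining this with (2) and $\eta\ell+\delta\le2$ gives (3). ∎

### Proof of Lemma 3

Fix a bin with latest start time $j$, and put $B=[j,t]$. Let $\Theta_0$ be the set of $\theta$ at which (N) fails. We must prove (C) on $\Theta_0$.

Suppose $q_i(\theta)\ge\tau$ for a particle $i<j$ in the bin, and let $A=[i,j-1]$. By (3) and Assumption 1,
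$$L_A(\theta)L_B(\theta)\ge\tau\, m(A\cup B)\ge e^{-2-2\Lambda}h\,\tau^{\ell+2}L_A^*L_B^*\ge e^{-R}L_A^*L_B^* ,$$
where the last step uses $\tau\le he^{-\Lambda-1}$. Hence
$$q_i(\theta)\ge\tau\quad\Longrightarrow\quad E_A(\theta)+E_B(\theta)\le R. \tag{5}$$
Similarly, $q_j(\theta)\ge\tau$ implies $E_B(\theta)\le\Lambda+\log(1/\tau)\le R$. So $E_B\le R$ throughout $\Theta_0$.

Now fix $i<j$ in the bin. Since $\int q_i\,d\pi=1$, there is a $\theta'$ with $q_i(\theta')\ge\tau$. By (5), both $E_A(\theta')$ and $E_B(\theta')$ are at most $R$. Particles $i$ and $j$ share a bin, so $\Psi(A\cup B)-\Psi(B)\le\rho\le1/(256R)$. Assumption 2 then gives
$$|E_A(\theta)-E_A(\theta')|\le40R\sqrt\rho=\eta/8\qquad\text{for all }\theta\in\Theta_0 .$$

The ratio $q_i/q_j$ is a constant multiple of $L_A$. There is therefore a constant $c$ with $|\log(q_i/q_j)-c|\le\eta/8$ on $\Theta_0$. Both $q_i$ and $q_j$ are below $\tau$ outside $\Theta_0$, so their integrals over $\Theta_0$ lie in $[1-\tau,1]$. Comparing these integrals gives $|c|\le\eta/8+2\tau$. Thus $|\log(q_i/q_j)|\le\eta/4+2\tau\le\eta/2$ on $\Theta_0$. ∎

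## B Memory lower bound proofs

The evidence is a sum over segmentations. Under the prior, each gap between consecutive rounds is cut independently with probability $h$. The *likelihood* of a segmentation is the product of (4) over its segments, and its *weight* is its prior probability times its likelihood.

### Proof of Lemma 4

Call a segmentation of $[1,t_*]$ *regular* if every spike is a segment by itself. The regular segmentations have total weight
$$Z_{\rm reg}=h^{2K-1}\big(2^{-d/2}e^{\kappa^2/4}\big)^K\prod_{r=1}^KW(b^r,v^r).$$
It suffices to show that the total weight of all segmentations is at most $eZ_{\rm reg}$.

Let $\sigma$ be a segmentation in which exactly $j$ spikes are not isolated. Let $\sigma^\circ$ be the regular segmentation obtained by adding the at most $2j$ missing cuts beside them. Each added cut multiplies the prior probability by at least $1/T$, and multiplies $\prod_I(1+|I|)^{-d/2}$ by at least $T^{-d/2}$.

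Consider next the exponent in (4), restricted to the first $d-1$ coordinates. For a segment with sum $s$, it equals
$$\max_\mu\{\langle s,\mu\rangle-(1+|I|)\|\mu\|^2/2\}.$$
The maximiser has norm at most $1$, because every observation does in these coordinates. Using the same $\mu$ on both pieces shows that a cut lowers the total exponent by at most $1/2$.

In coordinate $d$, a non-singleton segment containing $k\ge1$ spikes has $1+|I|\ge3k$, since spikes are at least four rounds apart. Its exponent is thus at most $k\kappa^2/6$, compared with $k\kappa^2/4$ once the spikes are isolated.

It follows that the weight of $\sigma$ is at most $\lambda^j$ times that of $\sigma^\circ$, where
$$\lambda=eT^{d+2}e^{-\kappa^2/12}\le eT^{2-d}\le eT^{-2}.$$
Given $\sigma^\circ$ and the set of $j$ spikes, there are at most $3^j$ possibilities for $\sigma$. The total weight is therefore at most $(1+3\lambda)^KZ_{\rm reg}\le eZ_{\rm reg}$. ∎

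### Proof of Lemma 5

Put $W_0=(1+H)^{-d}e^{a^2n}$. We use $a^2(N+1)\le1$ and $a^2H\ge2d\log T$ throughout.

**An upper bound on $W$.** Take any segmentation of the block. Suppose the segment crossing its centre has $r$ rounds on one side and $r'\ge r$ on the other, with $r=r'=0$ if the centre is cut. Then
$$\prod_I(1+|I|)\ge(1+H-r')(1+r+r')(1+H-r)\ge(1+H)(1+H-r)\ge(1+H)^{2-r/H},$$
where the last step uses the concavity of the logarithm.

In any one coordinate, the exponent in (4) is at most half the segment's sum of squares, minus half its sum of squared deviations from its mean. The first $d-2$ coordinates therefore contribute at most $(2N+1)d/(2H^2)\le1/2$ in total. In coordinate $d-1$, the central segment contains at least $r-N$ disjoint pairs of values $-a,a$. Each pair adds at least $2a^2$ to the squared deviations, so this coordinate contributes at most $a^2n-a^2(r-N)$.

Since $d\log(1+H)/(2H)\le a^2/4$, the likelihood is at most $e^2W_0e^{-a^2r/2}$. The segmentation with no cuts has $r=H$, and hence likelihood at most $e^2W_0h$. All other segmentations together have prior probability at most $(2H-1)h$. For all $b$ and $v$, therefore,
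$$W(b,v)\le15HhW_0. \tag{6}$$

**Dependence on the probe.** Regard $W(b,\cdot)$ as a multilinear polynomial on $\{\pm1\}^{d-2}$. In each segmentation, only the segment $I$ containing the probe involves $v$.

If $I$ starts at the second member of the pair $(-u_k,u_k)$, its sum in the first $d-2$ coordinates is $u_k+v/H$. If it starts anywhere else, that sum is $v/H$. As $\|v\|$ is constant, the weight of the segmentation is independent of $v$ in the second case. In the first case it is a positive constant times
$$\prod_{c\in S_k}\exp\frac{u_{k,c}v_c}{H(1+|I|)} .$$
This product depends only on the coordinates in $S_k$, and its coefficient of $\prod_{c\in S_k}v_c$ is
$$b_k\sinh^p\!\big(H^{-2}/(1+|I|)\big).$$

So $W(b,\cdot)$ has degree at most $p$. Write $c_k(b)$ for its coefficient of $\prod_{c\in S_k}v_c$. The sets $S_1,\dots,S_N$ are distinct and have equal size, so every nonzero contribution to $c_k(b)$ has sign $b_k$.

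To bound $b_kc_k(b)$ from below, keep only the segmentation whose single cut separates $-u_k$ from $u_k$. Its prior probability is $h(1-h)^{2H-2}\ge h/2$. Its segments have lengths $H-j$ and $H+j$ for some $|j|<N$, so $\prod_I(1+|I|)^{-d/2}\ge(1+H)^{-d}$. Its exponent in coordinate $d-1$ is
$$\frac{a^2n^2}{2}\Big(\frac1{1+H-j}+\frac1{1+H+j}\Big)\ge\frac{a^2n^2}{n+N+1}\ge a^2n-1 .$$
The remaining terms of the exponent that do not depend on $v$ are nonnegative. Since $1+|I|\le2H$ and $\sinh x\ge x$ for $x\ge0$,
$$b_kc_k(b)\ge\frac{hW_0}{2e}(2H^3)^{-p}. \tag{7}$$

**Separation.** Choose $k$ with $b_k\ne b_k'$. By (7), the polynomial $W(b,\cdot)-W(b',\cdot)$ has a coefficient of magnitude at least $hW_0(2H^3)^{-p}/e$ on $S_k$. Its degree is at most $p$, so fixing the coordinates outside $S_k$ leaves this coefficient unchanged. The coefficient is then a signed average of the $2^p$ remaining values, and at least one of them is as large in magnitude.

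For at least a fraction $2^{-p}$ of the probes, (6) now gives
$$|\log W(b,v)-\log W(b',v)|\ge\frac{|W(b,v)-W(b',v)|}{15HhW_0}\ge\frac{(2H^3)^{-p}}{41H}\ge H^{-5p},$$
where the last step uses $H\ge82$. ∎

## C Verification of the segment models

Factors of $L_I$ that do not depend on $\theta$ affect neither $E_I$ nor $L_I^*/m(I)$, and we omit them. They can be carried by one coordinate of $s_t$. The stated values of $D$ can be read from the likelihoods.

### Proof of Proposition 1(a)

Let $V_I=\sum_{t\in I}X_t^\top X_t$, and let $\hat\theta_I$ be a least-squares solution on $I$. Normalise so that $L_I(0)=1$. Then $E_I(\theta)=\frac12\|\theta-\hat\theta_I\|^2_{V_I}$ and
$$m(I)=\det(\mathrm{Id}+V_I)^{-1/2}\sup_\theta L_I(\theta)e^{-\|\theta\|^2/2}.$$

If $|I|<n_0$, then $L_I^*\le e^{n_0\beta^2/2}$, and we take $\theta=0$ in the supremum. Otherwise $V_I\succeq\frac{|I|}{2n_0}\mathrm{Id}$ and $\|\hat\theta_I\|_{V_I}^2\le|I|\beta^2$. Hence $\|\hat\theta_I\|^2\le2n_0\beta^2$, and we take $\theta=\hat\theta_I$. As $\det(\mathrm{Id}+V_I)\le(1+T\beta^2)^d$, Assumption 1 holds in both cases.

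Set $\Psi(I)=\min\{|I|,n_0\}+\log\det(\mathrm{Id}+V_I)$. An increment of at most $\rho<1$ forces $|B|\ge n_0$, and so $V_B\succeq\mathrm{Id}$. The eigenvalues of $\mathrm{Id}+V_A+V_B$ relative to $\mathrm{Id}+V_B$ are all at least $1$, and their product is at most $e^\rho$. Hence
$$V_A\preceq(e^\rho-1)(\mathrm{Id}+V_B)\preceq4\rho V_B .$$
The hypotheses on $E_B$ give $\|\theta-\theta'\|_{V_B}\le2\sqrt{2R}$, and so $\|\theta-\theta'\|_{V_A}\le4\sqrt{2\rho R}$. Also $\|\theta'-\hat\theta_A\|_{V_A}\le\sqrt{2R}$. Expanding the square,
$$|E_A(\theta)-E_A(\theta')|\le8R\sqrt\rho+16R\rho\le40R\sqrt\rho .\qquad∎$$

### Proof of Proposition 1(b) and (c)

Both likelihoods have the form
$$L_I(\theta)=\prod_{c=1}^d\theta_c^{N_{I,c}}e^{-n_{I,c}\theta_c},$$
with integer counts $N_{I,c}$ and integer exposures $n_{I,c}$. In (b), the exposure is the number of rounds in which the cell was observed. In (c), it is the number of visits to the context, and the product of the exponential factors is constant on $\Theta$. In both cases the supremum is approached at $\theta_c=N_{I,c}/n_{I,c}$ on the coordinates with positive exposure.

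**Assumption 1.** In (b), take a cell with a Gamma$(a_0,b_0)$ prior, exposure $n\ge1$ and count $N\le\beta n$. Here $\Gamma(\cdot)$ denotes the Gamma function. Using $N^Ne^{-N}\le N!$, the ratio of maximum to marginal likelihood is at most
$$\Gamma(a_0)\Big(1+\frac n{b_0}\Big)^{a_0}\Big(1+\frac{b_0}n\Big)^N\frac{N!}{\Gamma(N+a_0)}=e^{O(\beta+\log T)} .$$

In (c), take a context with $k$ letters and $n\ge1$ visits. Its maximum categorical likelihood is at most $\prod_cN_c!/n!$. Its marginal likelihood is
$$\frac{\prod_c\prod_{0\le r<N_c}(r+\frac12)}{\prod_{0\le r<n}(r+\frac k2)}\ge\frac{(2n)^{-k}\prod_cN_c!}{(n+1)^k\,n!}.$$
Multiplying over cells or contexts gives the stated values of $\Lambda$.

**Assumption 2.** Set
$$\Psi(I)=\sum_c\big[\log(1+N_{I,c})+\log(1+n_{I,c})\big],$$
which is also bounded by the stated $\Lambda$. Put $r=4\rho$, so that $rR\le1/64$. An increment of at most $\rho$ gives $N_{A,c}\le2\rho(1+N_{B,c})$. As the counts are integers, this implies $N_{A,c}\le rN_{B,c}$. In the same way $n_{A,c}\le rn_{B,c}$.

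Suppressing the index $c$, write
$$u=\sqrt{n_A\theta},\qquad u'=\sqrt{n_A\theta'},\qquad v=\sqrt{N_A},$$
and define $U,U',V$ likewise from $B$. The inequality $\log x\le x-1$ gives
$$E_A(\theta')\ge\sum(u'-v)^2,\qquad E_B(\theta)\ge\sum(U-V)^2,\qquad E_B(\theta')\ge\sum(U'-V)^2 .$$
Consequently
$$\sum(u'-v)^2\le R,\qquad\sum(U-U')^2\le4R,\qquad\sum(u-u')^2\le4rR .$$

Let $y=\sqrt{\theta/\theta'}-1$ on the coordinates with $v>0$, and $y=0$ on the others. Where $v>0$ we have $V^2\ge1/r\ge64R$, so $U'\ge V/2$ and
$$|y|=|U-U'|/U'\le2|U-U'|/V\le1/2 .$$
Since $v^2\le rV^2$, it follows that $\sum v^2y^2\le16rR$. Finally, direct expansion gives
$$E_A(\theta)-E_A(\theta')=\sum\Big[(u-u')^2+2(u-u')(u'-v)+2vy(u'-v)+2v^2\big(y-\log(1+y)\big)\Big].$$
Apply the Cauchy–Schwarz inequality and the bound $0\le y-\log(1+y)\le y^2$. The right-hand side has magnitude at most
$$12R\sqrt r+36Rr=24R\sqrt\rho+144R\rho\le40R\sqrt\rho .\qquad∎$$
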